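# Role of the Background in Image-Based Tasks: Equivariance Separates CNNs from FCNs Only Linearly Unless the Background Is Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected network (FCN) trained by gradient descent is blind to rotations of its input. This equivariance is the standard tool for proving that FCNs need more samples than locally connected networks (LCNs) and convolutional networks (CNNs). On images with $k$ patches and a white Gaussian background, it gives a gap of order $k^2$. We determine the gap for every locally generated stationary background. On **every non-Gaussian** one, an orthogonally equivariant learner matches the robust accuracy of any class of CNNs with only $\tilde O(k)$ additional samples. This is optimal on the Dynamic Signal Distribution (DSD). The gap is superlinear exactly when the background is Gaussian: it is $\tilde\Theta(k^{3/2})$ with spatial correlation and $\tilde\Theta(k^2)$ without. For almost every covariance, the corresponding gap between LCNs and CNNs is polylogarithmic. Finally, when the background has a nonzero cumulant of order $p\ge3$, we give a polynomial-time equivariant learner for DSD that uses $\tilde O(k^{p/2})$ samples.

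## 1 Introduction

The sample efficiency of CNNs is usually credited to locality and weight sharing. An FCN can represent any CNN, so a proof of this benefit has to use some property of training. Following Ng (2004), Li et al. (2021) used orthogonal equivariance to obtain a lower bound for FCNs that is quadratic in the image size. Wang & Wu (2023) extended the method to LCNs.

Lahoti et al. (2024) applied it to a task closer to object recognition. In their Dynamic Signal Distribution, a signal appears in one of $k$ patches of dimension $d$, in noise of variance $\sigma^2$. For specific one-hidden-layer models, they proved lower bounds of $\Omega(\sigma^2k^2d)$ for FCNs and $\Omega(\sigma^2kd)$ for LCNs. These suggest that each bias is worth a factor of $k$. One of their aims was to identify the properties of the input that widen the differences between the architectures.

All three separations are built on white Gaussian noise, which looks the same in every basis. A real background is a texture, and it carries information about the pixel basis even when it says nothing about the label. How much of the missing architecture can a learner recover from it?

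We answer this question for every texture produced by a local rule from independent random seeds. The table gives the sample complexity of DSD for the best learner with the symmetry of each architecture, at any width and depth. Entries are tight up to logarithmic factors.

| Background | CNN | LCN | FCN |
|---|---|---|---|
| White Gaussian | $1$ | $k$ | $k^2$ |
| Any other Gaussian | $1$ | $1$ for generic covariance | $k^{3/2}$ |
| **Any non-Gaussian** | $1$ | $1$ for generic covariance; $k$ for independent symmetric pixels | $\boldsymbol k$ |

Our main result is the last FCN entry. It needs neither independence of the pixels nor a genericity assumption. Moreover, the LCN and FCN upper bounds hold for arbitrary labels, provided the competing CNN tolerates small pixel perturbations. So no robust task over a non-Gaussian texture admits a larger separation by equivariance. The two biases together are worth a single factor of $k$, and the texture decides which of them earns it.

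The proof rests on a rigidity property. Contracting a local cumulant tensor of order at least three against arbitrary unit vectors always gives a vector of bounded $\ell_1$ norm. Hence any rotation that nearly preserves the cumulant sends each pixel to a nearly sparse vector. After $\tilde O(k)$ unlabeled images, only $\exp(\tilde O(k))$ candidate bases remain, and $\tilde O(k)$ labels select a good one. The basis does not have to be identifiable.

This learner takes exponential time. For DSD we also give a polynomial-time learner, which computes a substitute for the pixelwise $\ell_\infty$ norm without finding the pixels. On any texture with a nonzero third moment it uses $\tilde O(k^{3/2})$ samples. That is fewer than any orthogonally equivariant learner needs on white noise, whatever its running time.

## 2 Other Related Works

Malach & Shalev-Shwartz (2021) and Abbe & Boix-Adserà (2022) derive computational lower bounds from symmetry. Waber et al. (2026) quantify the benefit of weight sharing for online SGD on Gaussian inputs. Mori & Weber (2026) find that spatial correlation can reduce this benefit, in a Gaussian teacher–student model with a fixed number of positions. These works do not bound the best equivariant learner on textured images.

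Higher-order image statistics have long been known to favor localized filters (Bell & Sejnowski, 1997). Ingrosso & Goldt (2022) showed that convolutional structure can emerge in FCNs for this reason. Le Roux et al. (2007) recovered pixel layouts from correlations. Our results give sample complexities for these mechanisms.

The closest statistical problem is independent component analysis. For independent sources, Auddy & Yuan (2023) obtain linear sample complexity, and quadratic sample complexity for efficient fourth-order methods. Mesters & Zwiernik (2022) and Ribot et al. (2025) prove identifiability for dependent sources whose cumulants have prescribed zero patterns. Our sources may have arbitrary local dependence.

## 3 Notation

**Vector and Matrix Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_a$ for the standard basis, and $B_1,B_2$ for the unit $\ell_1$ and $\ell_2$ balls.

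**Tensor Notation:** A *fiber* of an order-$p$ tensor $T$ is a vector $T(\cdot,e_{b_2},\dots,e_{b_p})$. An *unfolding* is a matrix obtained by splitting the indices into two nonempty groups. The norm $\|T\|_{\rm inj}$ is the maximum of $T$ over $p$ unit vectors. For orthogonal $U$, let $T_U(v_1,\dots,v_p)=T(U^\top v_1,\dots,U^\top v_p)$.

**Asymptotic Notation:** We let $k\to\infty$ with the texture, patch size, signal and accuracy $\delta\in(0,1/4)$ fixed. The parameters $\rho,R,1/\gamma,1/\varepsilon$ below lie between $1$ and a fixed power of $\log k$. Constants $C,c>0$ may depend on all fixed quantities and change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\log^Ck$.

## 4 Our Setting

### 4.1 Textured Dynamic Signal Distribution

An image is a real vector indexed by the torus $\mathbb Z_L^q$, with $q\in\{1,2\}$. It is tiled by $k$ intervals or squares $x^{(i)}$ of $d$ pixels each. Its dimension is $D=kd=L^q$.

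**Definition 1 (Texture).** Let $\xi_a$ be i.i.d. seeds with any distribution, and let $\psi$ be a measurable function of a finite window. The texture and the background are
$$t_a=\psi\big((\xi_{a+b})_{b\in[-r,r]^q}\big),\qquad z=t+g,$$
where $g\sim\mathcal N(0,I_D)$ is independent sensor noise. We assume only that $t_0$ is centered and sub-Gaussian.

The same rule defines a field on $\mathbb Z^q$. If that field is not Gaussian, it has a nonzero joint cumulant of some order $p\ge3$. The least such $p$ is the *order* of the texture. If the field is Gaussian, we take $t$ on the torus to be Gaussian with the same covariance. A Gaussian texture is *white* if distinct pixels are uncorrelated. Set
$$\alpha=\begin{cases}2&\text{for white Gaussian textures,}\\ 3/2&\text{for other Gaussian textures,}\\ 1&\text{for non-Gaussian textures.}\end{cases}$$

**Definition 2 (Task).** A task over the texture is a law $P$ of $(x,y)$ with $y\in\{\pm1\}$, $x=z+s$ and $\|s\|_1\le R$. We require the law of $(z,s)$ to be invariant under translations by whole patches. The foreground $s$ may vanish or depend on $z$, and the label is arbitrary.

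For a class $\mathcal H$ of classifiers, the best robust error is
$$\mathrm{opt}_\gamma(\mathcal H,P)=\inf_{f\in\mathcal H}\mathbb P\big[f(x+u)\ne y\text{ for some }\|u\|_\infty\le\gamma\big].$$

To define **DSD**, fix a unit vector $w^\star\in\mathbb R^d$, and let $\mu_i$ equal $w^\star$ in patch $i$ and zero elsewhere. Draw $i$ and $y$ uniformly, independently of each other and of $z$, and set
$$x=\rho\,y\,\mu_i+z,\qquad \rho\ge\log k .$$
For $\psi=0$, this is the model of Lahoti et al. rescaled, with $\sigma=1/\rho$. They study squared loss at the lower noise level $\sigma=\tilde O(k^{-1/2})$. We study classification error, with a signal within logarithmic factors of the noise.

### 4.2 Neural Network Architectures

An architecture enters our bounds through the symmetry group of its first layer.

- **FCN:** $\mathcal G_F=O(D)$.
- **LCN:** $\mathcal G_L$ permutes the patches and applies a separate element of $O(d)$ to each.
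- **CNN:** $\mathcal G_C$ permutes the patches and applies one common element of $O(d)$.

These are the groups of Lahoti et al. Their CNN is
$$\mathcal M_{w,b}(x)=\sum_i\phi_b(\langle w,x^{(i)}\rangle),\qquad\phi_b(u)=\operatorname{sign}(u)\,(|u|-b)_+ .\tag{1}$$

## 5 Mathematical Background

### 5.1 Equivariant Algorithms

We describe a randomized learner by its mean prediction $\mathcal A(S,x)\in[-1,1]$, given a sample $S$ and a test image $x$. Its error is $\frac12(1-\mathbb E[y\mathcal A(S,x)])$.

**Definition 3 (Equivariance and Sample Complexity).** A learner is $\mathcal G$-equivariant if $\mathcal A(US,Ux)=\mathcal A(S,x)$ for all $U\in\mathcal G$, where $U$ acts on the images. We write $n_\delta(\mathcal G,P)$ for the least sample size at which some such learner has error at most $\delta$ on $P$.

Gradient descent on an FCN of any width and depth is $\mathcal G_F$-equivariant if the first layer has i.i.d. centered Gaussian initialization (Li et al., 2021).

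Any learner can be made equivariant by first applying one Haar-random element of $\mathcal G$ to all images. For upper bounds, it therefore suffices to learn from images $Ux$ with $U\in\mathcal G$ unknown.

**Definition 4 (Price).** The price of $\mathcal G$ over a texture is at most $n_0$ if the following holds for every class $\mathcal H$. Some $\mathcal G$-equivariant learner, given $C(\mathrm{VCdim}(\mathcal H)+n_0)$ samples from any task $P$ over the texture, has error at most $\mathrm{opt}_\gamma(\mathcal H,P)+\delta$.

### 5.2 Decoding Lists

Call a matrix $M$ an *$\varepsilon$-decoder* for $U$ if every row of $MU-I$ has norm at most $\varepsilon$. A *decoding list of cost $n_0$* is a procedure that takes $n_0$ unlabeled images $Ux$ and returns at most $e^{n_0}$ matrices. With probability $1-o(1)$, uniformly over tasks and $U\in\mathcal G$, one of them must be an $\varepsilon$-decoder.

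**Lemma 5.1.** *Suppose $\mathcal G$ has a decoding list of cost $n_0\ge1$ for $\varepsilon=\gamma/(R+\log k)$. Then its price is at most $n_0$. If this holds for $R=\rho\sqrt d$ and $\gamma=1$, then $n_\delta(\mathcal G,\mathrm{DSD})=O(n_0)$.*

The proof is in Appendix A. The learner outputs a classifier $f(Mx)$ with $f\in\mathcal H$. When $f$ is a CNN, this is an FCN of the same depth and width.

## 6 FCNs vs LCNs Separation Results

We first determine the price of $\mathcal G_F$ for every texture. Full proofs are in Appendix B.

**Theorem 6.1.** *For every texture, $n_\delta(\mathcal G_F,\mathrm{DSD})=\tilde\Omega(k^\alpha)$.*

*Proof sketch.* An equivariant learner sees only the norm of a test image and its projection on the training images. This gives the linear bound. For a Gaussian texture, we rotate randomly within groups of nearly equal covariance eigenvalues. Each image reveals $\tilde O(1)$ nats about this rotation, while prediction requires $\tilde\Omega(k^\alpha)$ nats.

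**Theorem 6.2 (Main Theorem).** *For every texture, the price of $\mathcal G_F$ is $\tilde O(k^\alpha)$, and $n_\delta(\mathcal G_F,\mathrm{DSD})=\tilde\Theta(k^\alpha)$. In particular, the price is $\tilde O(k)$ over every non-Gaussian texture.*

*Proof sketch.* In the non-Gaussian case, we estimate the cumulant tensor and pick any basis in which a tensor with bounded absolute slice sums fits the estimate. Rigidity makes the true fibers nearly sparse in that basis, and deconvolution extends this to the true pixels. In the correlated Gaussian case, we write most Fourier modes using $\tilde O(\sqrt k)$ sample eigenvectors each, on average.

The method also covers the task of Li et al. (2021), although its label is not robust. On white Gaussian images, that task needs $\Omega(D^2)$ samples.

**Corollary 6.3.** *Let $x=z$ and $y=\operatorname{sign}(x^\top Ax)$, where $A$ is diagonal with entries $\pm1$. Over every non-Gaussian texture, this task has $n_\delta(\mathcal G_F,P)=O(D\log D)$.*

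The information in the background can also be used efficiently.

**Theorem 6.4.** *For every non-Gaussian texture of order $p$, a polynomial-time $\mathcal G_F$-equivariant learner reaches error $\delta$ on DSD from $\tilde O(k^{p/2})$ unlabeled images and $O(k)$ labeled ones. The learner needs to know only $p$.*

*Proof sketch.* A semidefinite program turns the empirical cumulant into a seminorm. This seminorm is $O(\sqrt{\log k})$ on backgrounds and $\Omega(\rho)$ on differences of distinct foregrounds. The nearest-neighbor rule then succeeds.

## 7 LCNs vs CNNs Separation Results

Let $\Gamma_u=\mathrm{Cov}(z^{(i)},z^{(i+u)})$. Call the texture *generic* if:

- $\Gamma_0$ has simple eigenvalues, and
- $v^\top\Gamma_ev\neq0$ for each eigenvector $v$ of $\Gamma_0$ and each coordinate step $e$ of the patch grid.

Among covariances of any fixed positive range, the exceptions have Lebesgue measure zero. This fact and the next two theorems are proved in Appendix C.

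**Theorem 7.1.**

*(a) If the pixels of the texture are independent and symmetric, then $n_\delta(\mathcal G_L,\mathrm{DSD})\ge k/2$.*

*(b) For every texture, the price of $\mathcal G_L$ and $n_\delta(\mathcal G_L,\mathrm{DSD})$ are $\tilde O(k)$.*

*(c) For a generic texture, both are $\tilde O(1)$, and the decoding list is computed in polynomial time.*

Part (c) holds because every image shows the background at every position. Polylogarithmically many images align all the patches. The learner can then recognize the signal at positions where it has never appeared.

**Theorem 7.2.** *For every texture, one normalized gradient step on one sample trains the CNN (1) to error $o(1)$ on DSD. This learner is $\mathcal G_C$-equivariant.*

## 8 Conclusion And Future Work

Among locally generated backgrounds, orthogonal equivariance forces a superlinear sample cost on robust tasks if and only if the background is Gaussian. On other backgrounds, a superlinear gap between FCNs and CNNs must come from computation or from further properties of the optimizer.

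Our FCN and LCN learners are not gradient descent, and we do not claim that gradient descent attains their rates. We also do not know whether the exponent $3/2$ is optimal for efficient learners on textures of order three. Color images, long-range dependence and the remaining non-generic LCN cases are left open.

## A Helper Lemmas

Call a tensor *local* if it is translation invariant, it vanishes unless all its indices lie within distance $C$ of each other, and its remaining entries do not depend on $L$ for large $L$. Each unfolding of a local tensor has $O(1)$ bounded nonzero entries per row and column. Its norm is therefore at most $C$.

**Lemma A.1.**

*(a) The pixels split into $C$ classes such that the $z_a$ in each class are independent. Hence $\langle v,z\rangle$ is $C\|v\|$-sub-Gaussian.*

*(b) Each cumulant tensor of $z$ of fixed order at least two is local.*

*(c) For any task, unit vector $v$ and $j\ge2$, we have $\mathbb E|\langle v,s\rangle|^j\le R^j/k$.*

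*Proof.* Join two pixels if their windows overlap. This graph has bounded degree, and a proper coloring gives (a). A joint cumulant vanishes when its variables split into two independent groups, which gives (b).

For (c), translation invariance gives $\mathbb E|s_a|\le R/k$. By Cauchy–Schwarz, $\mathbb E\langle v,s\rangle^2\le R\sum_av_a^2\,\mathbb E|s_a|\le R^2/k$. Also $|\langle v,s\rangle|\le R$. ∎

Let $\mathcal F=(2\pi\mathbb Z_L/L)^q$ be the set of frequencies.

**Lemma A.2.** *Let $0<\beta<1$.*

*(a) A fixed nonzero trigonometric polynomial has modulus at most $\beta$ on at most a fraction $C\beta^c+C/L$ of $\mathcal F$.*

*(b) Let $\lambda$ be a fixed real trigonometric polynomial, and let $J=\{\omega\in\mathcal F:|\partial_1\lambda(\omega)|>\beta\}$. An interval of length $\eta\ge1/L$ contains $\lambda(\omega)$ for at most $C\eta D/\beta$ points $\omega\in J$.*

*Proof.* (a) In one variable, the modulus factors as $|a|\prod_{l\le n}|e^{\mathrm i\omega}-\zeta_l|$. If it is at most $\beta$, then $e^{\mathrm i\omega}$ is within $(\beta/|a|)^{1/n}$ of a root. The case $n=0$ is trivial. In two variables, factor in $e^{\mathrm i\omega_1}$ with leading coefficient $a(\omega_2)$. The one-variable case bounds the fraction of lines with $|a(\omega_2)|\le\sqrt\beta$. The factorization handles the other lines.

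(b) On each line in direction 1, the set where $|\partial_1\lambda|>\beta$ consists of $O(1)$ arcs. The function $\lambda$ is monotone on each arc, so the arc contributes at most $1+L\eta/\beta$ points. ∎

**Proof of Lemma 5.1.** Compute the list. Then minimize the empirical error on fresh samples over all $f(M\,\cdot)$, with $f\in\mathcal H$ and $M$ in the list. By Sauer's lemma, this class has VC dimension $O(\mathrm{VCdim}(\mathcal H)+n_0)$. The standard VC bound makes the expected excess error at most $\delta/2$.

If $M$ is an $\varepsilon$-decoder, Lemma A.1(a) gives, with probability $1-o(1)$,
$$\|MUx-x\|_\infty\le\varepsilon\big(R+C\sqrt{\log k}\big)\le\gamma .$$
So the class contains a classifier of error at most $\mathrm{opt}_\gamma+o(1)$.

DSD is a task with $R=\rho\sqrt d$. Let $\mathcal H$ consist of $\operatorname{sign}\mathcal M_{w,\rho/2}$ for $w$ in a fixed $1/4$-net of the unit sphere of $\mathbb R^d$. With probability $1-o(1)$, all background patches have norm $O(\sqrt{\log k})=o(\rho)$. Hence $\mathrm{opt}_1(\mathcal H,\mathrm{DSD})=o(1)$. ∎

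## B FCNs vs LCNs Separation Results

### B.1 FCN Lower Bound

We prove Theorem 6.1 by showing that $\mathbb E[y\mathcal A(S,x)]\le1/2$ below the stated sample size. The error is then at least $1/4$.

**1. Every texture.** This step adapts the span argument of Ng (2004) and Li et al. (2021). Let $n\le k/(16\rho^2)$. Fix $S$, and let $\Pi$ project onto the span of its images. Every orthogonal map that fixes this span also fixes $S$. So $\mathcal A(S,x)$ depends only on $\Pi x$ and $\|\Pi^\perp x\|^2$.

Condition on the texture $t$ and position $i$ of the test image. Given $y$, the two statistics are independent. Changing $y$ moves the law of $\Pi x$ by at most $\rho\|\Pi\mu_i\|$ in total variation.

The second statistic is noncentral $\chi^2$ with $N\ge D/2$ degrees of freedom. Its two noncentrality parameters satisfy $|\theta_+-\theta_-|=4\rho|\langle t,\Pi^\perp\mu_i\rangle|$. A noncentral $\chi^2$ variable has the law of $\chi^2_{N+2Z}$ with $Z\sim\mathrm{Poisson}(\theta/2)$. Moreover,
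$$\mathrm{TV}(\chi^2_N,\chi^2_{N+2})=\tfrac12\,\mathbb E|\chi_N^2/N-1|\le N^{-1/2}.$$
Coupling the Poisson variables bounds the total variation between the two laws by $|\theta_+-\theta_-|/\sqrt N$. Since $\sum_i\|\Pi\mu_i\|^2\le n$, averaging over $t$ and $i$ gives
$$\mathbb E[y\mathcal A(S,x)]\le\rho\sqrt{n/k}+C\rho/\sqrt D\le1/2 .$$

**2. Gaussian textures.** Here $I\preceq\Sigma=\mathrm{Cov}(z)\preceq CI$. Put $\theta=1/6$ and $\eta=\theta/\sqrt D$. Obtain $\bar\Sigma$ by rounding the eigenvalues of $\Sigma$ down to $1+\eta\mathbb Z$. It has $N\le C\sqrt D$ eigenspaces, and $N=1$ for a white texture.

Call an eigenspace $E$ *large* if its dimension is at least $m=\theta^2k/(N\rho^2)$. Note that $m\to\infty$. Let $U$ be Haar distributed on $\prod_{E\text{ large}}SO(E)$, acting as the identity elsewhere. Since $U$ commutes with $\bar\Sigma$,
$$\mathrm{KL}\big(\mathcal N(u,U\Sigma U^\top)\,\|\,\mathcal N(u',\bar\Sigma)\big)\le\tfrac12\|u-u'\|^2+\tfrac14D\eta^2.\tag{2}$$
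Comparing each sample with $\mathcal N(0,\bar\Sigma)\otimes\mathrm{Unif}\{\pm1\}$ gives $I(U;US)\le n\rho^2$.

For $f:\mathbb R^D\to[-1,1]$, define
$$F_f(U)=\mathbb E\big[y\,f(\rho yU\mu_i+\bar z)\big],\qquad\bar z\sim\mathcal N(0,\bar\Sigma).$$
By (2) and Pinsker's inequality, $|\mathbb E[yf(Ux)]-F_f(U)|\le\theta$. Pinsker's inequality also shows that $u\mapsto\mathbb Ef(u+\bar z)$ is 1-Lipschitz. As the $\mu_i$ are orthonormal, $F_f$ is $(\rho/\sqrt k)$-Lipschitz in Frobenius norm.

Deleting the components of the $\mu_i$ in the small eigenspaces changes $F_f$ by at most $\rho\sqrt{Nm/k}=\theta$. After this deletion, $U\mu_i$ has a symmetric law. Thus $\mathbb E_UF_f\le\theta$.

On a product of groups $SO(m_j)$ with all $m_j\ge m\ge4$, a 1-Lipschitz function is sub-Gaussian with variance proxy $C/m$ (Meckes, 2019, Theorem 5.17). Take $f=\mathcal A(US,\cdot)$ and apply the Donsker–Varadhan inequality, as in Xu & Raginsky (2017). Equivariance gives
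$$\mathbb E[y\mathcal A(S,x)]=\mathbb E[y\mathcal A(US,Ux)]\le2\theta+C\sqrt{\frac{\rho^2\,I(U;US)}{km}}\le\frac13+C\sqrt{\frac{nN\rho^6}{k^2}}.$$
This is at most $1/2$ when $n\le ck^2/(N\rho^6)$. ∎

### B.2 FCN Upper Bound: Non-Gaussian Textures

**Lemma B.1 (Rigidity).** *Let $T,T'$ be symmetric tensors of order $p\ge3$, with*
$$\max_a\sum_{b_2,\dots,b_p}|T'_{ab_2\dots b_p}|\le A.\tag{3}$$
*Suppose $U,V\in O(D)$ satisfy $\|T_U-T'_V\|_{\rm inj}\le\tau$. Then $V^\top Uh\in AB_1+\tau B_2$ for every fiber $h$ of $T$.*

*Proof.* Let $h=T(\cdot,e_{a_2},\dots,e_{a_p})$ and $v_j=V^\top Ue_{a_j}$. Contract $T_U$ and $T'_V$ against $Ue_{a_2},\dots,Ue_{a_p}$. This gives $\|Uh-Vh'\|\le\tau$, where $h'=T'(\cdot,v_2,\dots,v_p)$.

The $v_j$ are unit vectors, so their entries are at most 1 in absolute value. By symmetry of $T'$,
$$\|h'\|_1\le\sum_{a,b_2,\dots,b_p}|T'_{ab_2\dots b_p}|\,\frac{v_2(b_2)^2+v_3(b_3)^2}{2}\le A.\qquad∎$$

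The last step uses two contracted vectors, so it is unavailable for a covariance matrix. From now on, $T$ is the order-$p$ cumulant tensor of $z$. It is local and nonzero, and it satisfies (3) with a constant $A$.

**Lemma B.2 (Deconvolution).** *Let $\varepsilon\le1/2$. Each $e_a$ is within $\varepsilon/4$ of a linear combination of fibers of $T$ whose coefficients have $\ell_1$ norm at most $W=\varepsilon^{-C}$.*

*Proof.* Fix a nonzero fiber $h$. Its translates are also fibers. Let $H$ be the matrix whose columns are these translates divided by $\|h\|_1$. It is a convolution with $\|H\|\le1$, and its symbol $\hat h$ is a fixed nonzero trigonometric polynomial. Define
$$G=H^\top\sum_{j=0}^{N-1}(I-HH^\top)^j,\qquad\text{so that}\qquad I-HG=(I-HH^\top)^N.$$
The vector $Ge_a$ has norm at most $N$ and is supported in a box of side $CN$. Therefore $\|Ge_a\|_1\le CN^2$. By Parseval's identity and Lemma A.2(a),
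$$\|e_a-HGe_a\|^2=\frac1D\sum_{\omega\in\mathcal F}(1-|\hat h(\omega)|^2)^{2N}\le C\beta^c+\frac CL+e^{-2N\beta^2}.$$
Choose $\beta=\varepsilon^{C}$ and $N=\lceil\beta^{-2}\log(48/\varepsilon^2)\rceil$. For large $k$, each term is at most $\varepsilon^2/48$. ∎

**Proof of Theorem 6.2 for $\alpha=1$.** We build a decoding list of cost $\varepsilon^{-C}D\log D$. Put $\tau=\varepsilon/(4W)$.

**1. Estimating the cumulant.** Take a $1/(2p)$-net of the unit sphere of $\mathbb R^D$, of size at most $(4p+1)^D$. For each $v$ in the net, estimate the first $p$ moments of $\langle v,Ux\rangle$ by the median of $CD$ block means, with $C/\tau^2$ images per block.

By Lemma A.1, these variables have bounded moments of order $2p$. Their first $p$ moments are within $CRk^{-1/(2p)}=o(\tau)$ of those of $\langle v,Uz\rangle$. Chebyshev's inequality within blocks, Hoeffding's inequality across blocks and a union bound make all estimates accurate to $c\tau$, with probability $1-e^{-D}$.

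A cumulant is a fixed polynomial in the moments. We thus obtain estimates with
$$|\hat\kappa(v)-T_U(v,\dots,v)|\le\tau/4\qquad\text{for all }v\text{ in the net.}\tag{4}$$

**2. Fitting a basis.** Choose any $V\in O(D)$ and any symmetric $T'$ satisfying (3) such that (4) holds with $T'_V$ in place of $T_U$. The pair $(U,T)$ shows that a choice exists.

Let $E=T_U-T'_V$. By Banach's theorem, a symmetric tensor attains its injective norm, up to sign, at a point $(v,\dots,v)$. Moving $v$ to the net gives $\|E\|_{\rm inj}\le\tau/2+\|E\|_{\rm inj}/2$. Hence $\|E\|_{\rm inj}\le\tau$. Lemmas B.1 and B.2 now give, for every pixel $a$,
$$V^\top Ue_a\in WA\,B_1+(W\tau+\varepsilon/4)B_2=WA\,B_1+(\varepsilon/2)B_2.$$

**3. Listing the decoders.** By Maurey's sampling lemma, $WA\,B_1$ has a Euclidean $\varepsilon/2$-net $\mathcal C$ of size at most $(2D+1)^{\lceil4W^2A^2/\varepsilon^2\rceil}$. List all matrices whose rows have the form $(Vu)^\top$ with $u\in\mathcal C$. There are $|\mathcal C|^D\le\exp(\varepsilon^{-C}D\log D)$ of them.

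For each $a$, choose $u_a\in\mathcal C$ within $\varepsilon$ of $V^\top Ue_a$. For the corresponding matrix $M$, row $a$ of $MU-I$ has norm $\|U^\top Vu_a-e_a\|\le\varepsilon$. Lemma 5.1 and Theorem 6.1 complete the proof. ∎

### B.3 FCN Upper Bound: Gaussian Textures

For $\alpha=2$, an $\varepsilon$-net of $O(D)$ in spectral norm is a decoding list of cost $\tilde O(k^2)$.

For $\alpha=3/2$, we bound how far each Fourier mode spreads over the sample eigenvectors. Such spreading is familiar from the Rosenzweig–Porter model (von Soosten & Warzel, 2019). We need only an average bound, which we prove directly.

**1. An approximate identity.** The covariance has the real eigenbasis $u_\omega(a)=D^{-1/2}(\cos+\sin)(a\cdot\omega)$. Its eigenvalues $\lambda(\omega)$ form a nonconstant even trigonometric polynomial, say with $\partial_1\lambda\not\equiv0$. Define $J$ as in Lemma A.2(b).

Let $m=\lceil D^{3/2}\rceil$ and $\eta=\kappa/\sqrt D$, where $\kappa$ and $1/\beta$ are polylogarithmic parameters chosen below. Let $\hat\Sigma$ and $\tilde\Sigma$ be the empirical second moment matrices of $m$ images and of their backgrounds. With $I_b=[b\eta,(b+1)\eta)$, define three projectors:

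- $P_b$ projects onto the $u_\omega$ with $\omega\in J$ and $\lambda(\omega)\in I_b$.
- $\tilde P_b$ is the spectral projector of $\tilde\Sigma$ on $I_{b-1}\cup I_b\cup I_{b+1}$.
- $\hat P_b$ is the spectral projector of $\hat\Sigma$ on $I_{b-2}\cup\dots\cup I_{b+2}$.

Put $M_0=\sum_bP_b\hat P_b$. The $P_b$ have orthogonal ranges, so
$$\|M_0-I\|_F^2\le|\mathcal F\setminus J|+2\sum_b\|(I-\hat P_b)\tilde P_b\|_F^2+2\sum_b\|(I-\tilde P_b)P_b\|_F^2.\tag{5}$$

**2. The foreground.** The first sum in (5) involves only pairs of eigenvectors whose eigenvalues differ by at least $\eta$. It counts each pair at most three times. So it is at most $3\|\hat\Sigma-\tilde\Sigma\|_F^2/\eta^2$.

We have $\|ss^\top\|_F\le R^2$ and $\|\mathbb Ezs^\top\|_F^2\le\|\Sigma\|\,\mathbb E\|s\|^2$. The empirical mean of $zs^\top$ has total variance at most $CDR^2/m$. Therefore $\mathbb E\|\hat\Sigma-\tilde\Sigma\|_F^2\le CR^4$.

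**3. The sampling error.** Fix $\omega\in J$, and write $\lambda=\lambda(\omega)$ and $\zeta=\lambda+\mathrm i\eta$. In the eigenbasis of $\Sigma$, with $u_\omega$ first, write $\tilde\Sigma=\begin{pmatrix}a&v^\top\\ v&Y\end{pmatrix}$. The Schur complement formula gives
$$G:=u_\omega^\top(\tilde\Sigma-\zeta)^{-1}u_\omega=\frac1{\Delta_\omega-\mathrm i\eta},\qquad\Delta_\omega=a-\lambda-v^\top(Y-\zeta)^{-1}v.$$
Let $\nu$ be the spectral measure of $\tilde\Sigma$ at $u_\omega$. Since $|G|\le1/\eta$,
$$\tfrac12\,\nu\{t:|t-\lambda|\ge\eta\}\le1-\eta\operatorname{Im}G=\operatorname{Re}(\Delta_\omega G)\le|\Delta_\omega|/\eta .$$
So the last sum in (5) is at most $(2/\eta)\sum_{\omega\in J}|\Delta_\omega|$.

The coordinates are independent Gaussians. Hence $\mathbb E|a-\lambda|\le C/\sqrt m$, and $v\sim\mathcal N(0,\lambda Y/m)$ given $Y$. The eigenvalues of $Y$ interlace the eigenvalues $\tilde\lambda_l$ of $\tilde\Sigma$, and the function $t\mapsto|t-\zeta|^{-1}$ has total variation $2/\eta$. Using $t/|t-\zeta|\le1+C/|t-\zeta|$, we get
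$$\mathbb E|\Delta_\omega|\le\frac C{\sqrt m}+\frac Cm\Big(D+\frac1\eta+\mathbb E\sum_l\frac1{|\tilde\lambda_l-\lambda(\omega)-\mathrm i\eta|}\Big).$$
Because $q\le2$, we have $\eta\ge1/L$. For every real $t$, Lemma A.2(b) gives
$$\sum_{\omega\in J}|t-\lambda(\omega)-\mathrm i\eta|^{-1}\le CD\beta^{-1}\log k .$$
Summing over $\omega$ before $l$ and substituting into (5),
$$\frac1D\,\mathbb E\|M_0-I\|_F^2\le C\Big(\beta^c+\frac1L+\frac{R^4}{\kappa^2}+D^{-1/4}+\frac{\log k}{\beta\kappa}\Big).$$
Choose $\beta$, and then $\kappa$, so that this is at most $\varepsilon^2/(8d)$.

**4. Listing the decoders.** Conjugation by a patch translation preserves the law of $M_0$. Each row of $M_0-I$ therefore has mean squared norm at most $\varepsilon^2/8$, and has norm at most $\varepsilon/2$ with probability at least $1/2$. Take $\lceil2\log_2D\rceil$ independent batches. With probability at least $1-1/D$, every row is this accurate in some batch.

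In each batch, the learner knows the eigenvalues and eigenvectors $\hat v_l$ of $U\hat\Sigma U^\top$. The matrix $M_0U^\top$ is a combination of the orthonormal matrices $u_\omega\hat v_l^\top$, with coefficients in $[-1,1]$. Only pairs with $\omega\in J$ and eigenvalues at most two bins apart occur. By Lemma A.2(b), there are at most $C\eta D^2/\beta=\tilde O(k^{3/2})$ such pairs.

Rounding the coefficients to multiples of $\varepsilon/(2D)$ changes the matrix by at most $\varepsilon/2$ in Frobenius norm. List all ways to choose a rounded matrix for each batch and a batch for each row. This is a decoding list of cost $\tilde O(k^{3/2})$, which completes Theorem 6.2. ∎

### B.4 Proof of Corollary 6.3

Use the list of B.2 with a small constant $\varepsilon$, at cost $O(D\log D)$. Replace each matrix by a nearest orthogonal matrix in Frobenius norm. Some resulting $M$ satisfies $\|MU-I\|_F\le2\varepsilon\sqrt D$. Then $E=(MU)^\top A(MU)-A$ has $\|E\|_F\le4\varepsilon\sqrt D$.

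The second and fourth cumulant tensors of $z$ have bounded unfoldings, so $\operatorname{Var}(z^\top Ez)\le C\varepsilon^2D$. Thus $z^\top Ez$ is within $\sqrt{\varepsilon D}$ of its mean, except with probability $C\varepsilon$.

Given $t$, the variable $z^\top Az$ is a Gaussian quadratic polynomial with variance at least $2D$. Any such polynomial $X$ satisfies $\mathbb P[|X|\le u\|X\|_{L^2}]\le C\sqrt u$ (Carbery & Wright, 2001). So $|z^\top Az|>\sqrt{\varepsilon D}$, except with probability $C\varepsilon^{1/4}$.

Hence some classifier $x\mapsto\operatorname{sign}((Mx)^\top A(Mx)-\theta)$, with $M$ in the list and $\theta\in\mathbb R$, has error $O(\varepsilon^{1/4})$ on the rotated task. This class has VC dimension $O(D\log D)$, and empirical risk minimization finishes the proof. ∎

### B.5 Polynomial-Time Upper Bound

We prove Theorem 6.4. The estimates, constraints and objective below commute with rotations, so we analyze them in pixel coordinates.

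**1. An unbiased cumulant estimate.** In DSD the foreground is independent of the background, so their cumulants add. The order-$l$ moment tensor of the foreground is either zero or $\rho^lk^{-1}\sum_i\mu_i^{\otimes l}$. Its cumulant tensors of fixed order therefore have Frobenius norm $\tilde O(k^{-1/2})$, and they vanish in odd orders. In particular, the cumulant tensors of $x$ have bounded unfoldings.

Following Good (1975), take $p$ independent images and set
$$\zeta=\sum_{l=1}^pe^{2\pi\mathrm il/p}x_l,\qquad\varphi=\zeta^{\otimes j},\qquad j=\lfloor p/2\rfloor .$$
Consider the joint cumulant of $a$ copies of $\zeta$ and $b$ copies of $\bar\zeta$. It vanishes unless $p$ divides $a-b$, in which case it is $p$ times the order-$(a+b)$ cumulant of $x$. The moment–cumulant formula has two consequences:

- The tensor $\mathbb E\zeta^{\otimes p}/p$ is the order-$p$ cumulant of $x$. It is within $\tilde O(k^{-1/2})$ of $T$ in Frobenius norm, and equals $T$ for odd $p$.
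- We have $\|\mathbb E\varphi\varphi^*\|\le C$. Indeed $j<p$, so a partition contributes only if each block meets both the row and the column indices. Each such term is a Kronecker product of bounded unfoldings, up to permutations of rows and columns.

**2. A concentration bound.** Write $\|Y\|_{(\nu)}=(\mathbb E\|Y\|^\nu)^{1/\nu}$, with $\nu\asymp\log k$. Let $D^j\le m\le k^C$, and let $G$ be a matrix-valued function of size at most $k^C$. For independent copies $\zeta_l$, put $Y_l=\varphi_l\varphi_l^\top\otimes G(\zeta_l)$. We claim that
$$\Big\|\frac1m\sum_{l\le m}(Y_l-\mathbb EY_l)\Big\|_{(\nu)}\le\tilde O\big(\sqrt{D^j/m}\big)\,\|G(\zeta)\|_{(3\nu)}.\tag{6}$$

By symmetrization and the noncommutative Khintchine inequality, the left side is at most $C\sqrt\nu/m$ times the $L^\nu$ norm of
$$\max\Big(\Big\|\sum_l Y_lY_l^*\Big\|,\Big\|\sum_l Y_l^*Y_l\Big\|\Big)^{1/2}\le\max_l\|\varphi_l\|\cdot\max_l\|G(\zeta_l)\|\cdot\Big\|\sum_l\varphi_l\varphi_l^*\Big\|^{1/2}.$$
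Apply Hölder's inequality. A maximum over $m$ terms costs a constant factor in $L^{3\nu}$, and the first factor is $\tilde O(D^{j/2})$.

For the last factor, use the matrix Rosenthal inequality for independent positive semidefinite matrices (Chen et al., 2012, Theorem A.1):
$$\Big\|\sum_l X_l\Big\|_{(\nu)}\le2\Big\|\sum_l\mathbb EX_l\Big\|+C\nu\,\Big\|\max_l\|X_l\|\Big\|_{L^\nu}.$$
Applied at order $3\nu/2$, it bounds that factor by $\tilde O(\sqrt m)$. This proves (6).

**3. Estimating a local tensor in spectral norm.** Take $m=D^{p/2}\log^Ck$.

If $p$ is even, let $Q$ be the square unfolding of $T$, and let $\hat Q=\operatorname{Re}\frac1{pm}\sum_l\varphi_l\varphi_l^\top$. By (6) with $G=1$, we have $\mathbb E\|\hat Q-Q\|=\tilde O(\sqrt{D^j/m}+k^{-1/2})$.

If $p$ is odd, we use Kronecker squares of slices, as in Hopkins et al. (2015). Let $T_a$ be the $D^j\times D^j$ slice of $T$ with first index $a$, and let $\hat T_a=\frac1{pm}\sum_l\zeta_l(a)\varphi_l\varphi_l^\top$. Compute $\hat T'_a$ from an independent batch, and set
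$$Q=\sum_aT_a\otimes T_a,\qquad\hat Q=\operatorname{Re}\sum_a\hat T_a\otimes\hat T'_a .$$
Locality gives $\|\sum_a\zeta(a)T_a\|\le C\|\zeta\|_\infty$. For fixed $\zeta$, apply (6) to the primed batch with the scalar function $G(\zeta')=\zeta^\top\zeta'$, whose moments are $\tilde O(\|\zeta\|)$. Together these give
$$\Big\|\sum_a\zeta(a)\hat T'_a\Big\|_{(3\nu)}=\tilde O\big(1+\sqrt{D^{j+1}/m}\big).$$
The difference $\hat Q-Q$ is the real part of
$$\sum_a(\hat T_a-T_a)\otimes\hat T'_a+\sum_aT_a\otimes(\hat T'_a-T_a).$$
Apply (6) to the first sum with $G(\zeta)=\sum_a\zeta(a)\hat T'_a$, conditionally on the primed batch. Apply it to the second with $G(\zeta)=\sum_a\zeta(a)T_a$. We obtain $\mathbb E\|\hat Q-Q\|=\tilde O(\sqrt{D^j/m}+D^{p/2}/m)$.

In both cases, $\|\hat Q-Q\|\le1/\log k$ with probability $1-o(1)$. Also, $Q$ is an unfolding of a nonzero local tensor with at least two row indices. In the odd case, it is nonzero because its entries include the squared norms of the fibers of $T$.

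**4. The seminorm.** For a matrix $X$ of the same shape as $Q$, let $X_a$ be the block of rows whose first index is $a$. Solve the semidefinite program
$$\text{minimize }\big\|[X_1\ \cdots\ X_D]\big\|\quad\text{subject to}\quad\|X-\hat Q\|\le2/\log k$$
to additive accuracy 1. Controlling random contractions through spectral constraints is an idea of Ma et al. (2016). Define
$$N(v)=\Big\|\sum_av_aX_a\Big\|.$$

The matrix $Q$ is feasible. Its objective value is the norm of an unfolding of a local tensor, and so is at most $C$. Hence $\|\sum_aX_aX_a^\top\|\le C$ and $\|\sum_aX_a^\top X_a\|=\|X\|^2\le C$.

Under these two bounds, a matrix series with independent centered $C$-sub-Gaussian coefficients exceeds $u$ in norm with probability at most $k^Ce^{-cu^2}$ (Tropp, 2012). Apply this to each class of Lemma A.1(a). For a fresh background,
$$N(z)\le C\sqrt{\log k}\qquad\text{with probability at least }1-k^{-2}.\tag{7}$$

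Now let $v=y\mu_i-y'\mu_{i'}$ with $(i,y)\ne(i',y')$. The entries of $\sum_av_aQ_a$ include the inner products of $v$ with all translates of a fixed nonzero, finitely supported filter. A convolution of two nonzero finitely supported sequences on $\mathbb Z^q$ is nonzero.

Up to translation, only finitely many $v$ have $i$ and $i'$ within distance $C$. For more distant pairs, no translate of the filter meets both patches. So $\|\sum_av_aQ_a\|\ge c$ uniformly, and
$$N(v)\ge c-\|v\|\,\|X-Q\|\ge c/2.\tag{8}$$

**5. Classification.** Draw $\lceil2k\log(2/\delta)\rceil$ labeled images, and predict the label of the nearest one in the seminorm $N$. Except with probability $\delta/2$, one of them has the same position and label as the test image.

With probability $1-o(1)$, (7) holds for all these backgrounds. Matching images are then at distance $O(\sqrt{\log k})$. By (8), all other images are at distance at least $c\rho/2-O(\sqrt{\log k})$. Since $\rho\ge\log k$, the prediction is correct. ∎

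## C LCNs vs CNNs Separation Results

### C.1 LCN Lower Bound

We prove Theorem 7.1(a). Condition on the test position $i$ and on the event that no training signal lies there. This event has probability at least $1-n/k$.

Let $U\in\mathcal G_L$ negate patch $i$. Conditionally, $(US,Ux,-y)$ has the same law as $(S,x,y)$. By equivariance, the conditional mean of $y\mathcal A(S,x)$ is zero. The error is therefore at least $\frac12(1-n/k)$. ∎

### C.2 LCN Upper Bounds

For Theorem 7.1(b), list all patch permutations together with an $\varepsilon$-net of $O(d)$ in each patch. The cost is $\tilde O(k)$.

For part (c), index the patches by $\mathbb Z_K^q$. Suppose $U$ sends patch $i$ to slot $\pi(i)$ through $U_i\in O(d)$.

**1. Estimating the blocks.** Each coordinate of $Ux$ is $(C+R)$-sub-Gaussian. By Lemma A.1(c), the foreground changes second moments by $O(R/\sqrt k)$. Bernstein's inequality and a union bound show that $\tilde O(1)$ images give empirical blocks with
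$$\|\hat\Gamma_{\pi(i),\pi(i')}-U_i\Gamma_{i'-i}U_{i'}^\top\|\le c\varepsilon\qquad\text{for all }i,i',$$
with probability $1-o(1)$.

**2. Recovering the grid.** Let $\mathcal S=\{u\ne0:\Gamma_u\ne0\}$. This is a fixed finite symmetric set containing the coordinate steps. Thresholding the block norms gives a graph on the slots, and $\pi$ is an isomorphism onto it from the Cayley graph of $\mathcal S$. We show that there are only $O(k)$ such isomorphisms.

Let $\chi$ be an automorphism of the Cayley graph, and let $u$ be a vertex of the convex hull of $\mathcal S$. For large $K$, the points $i$ and $i+2u$ have exactly one common neighbor. The same holds for their images under $\chi$. Exchanging the two steps of a walk gives a walk with the same endpoints, so the two steps between these images are equal:
$$\chi(i+2u)-\chi(i+u)=\chi(i+u)-\chi(i).$$
Apply this to $q$ linearly independent vertices $u$. The recurrences determine $\chi$ from its values on a bounded box around $0$. Given $\chi(0)$, each of those values has $O(1)$ possibilities, because $\chi$ preserves graph distance.

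This proves the count. The graphs have bounded degree, so the isomorphisms can be listed in polynomial time (Luks, 1982).

**3. Aligning the patches.** Guess $\pi$ from this list. Let $v_1,\dots,v_d$ be the unit eigenvectors of $\Gamma_0$. Its eigenvalues are simple, so the ordered eigenvectors of $\hat\Gamma_{\pi(i),\pi(i)}$ satisfy $\hat v_{ij}=\epsilon_{ij}U_iv_j+O(c\varepsilon)$ for some signs $\epsilon_{ij}$. For each coordinate step $e$,
$$\hat v_{ij}^\top\,\hat\Gamma_{\pi(i),\pi(i+e)}\,\hat v_{i+e,j}=\epsilon_{ij}\,\epsilon_{i+e,j}\;v_j^\top\Gamma_ev_j+O(c\varepsilon).$$
By genericity, this reveals all relative signs of neighboring patches. Guessing the $d$ signs at one patch determines the rest.

For the correct guesses and small enough $c$, the matrix $\sum_j\epsilon_{ij}\hat v_{ij}v_j^\top$ is within $\varepsilon$ of $U_i$ for every $i$. Transposing these blocks and undoing $\pi$ gives an $\varepsilon$-decoder. The list has $O(k)$ members, so its cost is $\tilde O(1)$. ∎

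**Almost every covariance is generic.** Let $\lambda_j$ be the eigenvalues of $\Gamma_0$, and consider
$$\prod_{j<j'}(\lambda_j-\lambda_{j'})^2\ \prod_e\prod_j\operatorname{tr}\big(\operatorname{adj}(\lambda_jI-\Gamma_0)\,\Gamma_e\big).$$
This expression is symmetric in the $\lambda_j$, so it is a polynomial in the covariances. At a simple eigenvalue, the adjugate is a nonzero multiple of $v_jv_j^\top$. The polynomial is therefore nonzero exactly at generic covariances.

It remains to exhibit one. Take only nearest-neighbor covariances, equal to $\theta_1\gg\theta_2>0$ along the two axes, or to $\theta_1$ alone if $q=1$. The eigenvalues of $\Gamma_0$ are then simple, and its eigenvectors are products of sine vectors. Each $v^\top\Gamma_ev$ equals $\theta_e$ times the first and last entries of a sine vector, and these entries are nonzero. ∎

### C.3 CNN Upper Bound

We prove Theorem 7.2. Choose $b=C\sqrt{\log k}$ so that, with probability $1-o(1)$, all background patches of the training and test images have norm below $b$. Draw $w^0$ uniformly from the unit sphere. Since $b=o(\rho)$ and $d$ is fixed, $\rho|\langle w^0,w^\star\rangle|>2b$ with probability $1-o(1)$.

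On these events, only the signal patch $i$ of the training image is active. The gradient of the loss $-y\mathcal M_{w,b}(x)$ at $w^0$ is then $-(\rho w^\star+yz^{(i)})$. A unit step followed by normalization gives $w^1=w^\star+o(1)$.

On the test image, again only the signal patch is active, and its output has the sign of the label. The initialization is rotation invariant and the update commutes with $\mathcal G_C$, so the learner is equivariant. ∎
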